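# Mixed Tabulation Fools Every Small Linear Sketch

Claude

*Autonomous unpublished manuscript*

## Abstract

Sketches for dimensionality reduction and similarity estimation are analyzed with truly random hashing, but implemented with something much simpler. One fast choice is mixed tabulation, which hashes a key of $c$ characters from an alphabet $\Sigma$ with $c+d$ table lookups. Dahlgaard, Knudsen and Thorup [NIPS'17] found that it behaves like a truly random function in experiments. Its proven guarantees, however, concern small sets of keys or particular statistics.

We prove a guarantee that does not depend on the application. Let $c$ and $d\ge1$ be constants. Fix any input, however large or structured, and any linear sketch of $s\ge\log_2|\Sigma|$ bits over any finite abelian group. The distributions of the whole sketch under mixed tabulation and under truly random hashing are then within total variation distance $s^{O(1)}/|\Sigma|^d$. The exponent of $s$ depends on $c$ and $d$, so the bound is useful when $s$ is at most a small power of $|\Sigma|$. The hash function is not modified. For $c\ge2$ the exponent $d$ is optimal, and $d=0$ gives no guarantee.

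For sketches in this size range we obtain corresponding statements for feature hashing of arbitrarily dense vectors, for one permutation hashing, and for the collision probabilities used in similarity search.

## 1 Introduction

Many algorithms for large data sets start by replacing the input with a short sketch. Feature hashing (FH) [21] does this for vectors, and one permutation hashing (OPH) [16] does it for sets. Their outputs feed classifiers and search structures based on locality-sensitive hashing (LSH) [14]. Both sketches call an underlying hash function once per key, and their analyses take this function to be truly random.

Dahlgaard, Knudsen and Thorup [6] asked which fast functions can be trusted in this role. In their experiments, multiply-shift and multiply-mod-prime distorted FH and OPH on structured data. Mixed tabulation [5] gave histograms resembling the truly random ones, and it was faster than MurmurHash3. We prove that, asymptotically, this agreement holds for every small linear sketch and every input.

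### 1.1 Importance of a guarantee for the whole distribution

A concentration bound protects one use of a sketch. The same sketch may later be quantized, decoded, or used as a table address, and each use needs a new analysis. A bound in total variation covers all of them, because every theorem about the truly random sketch carries over with an additive error.

The known results for mixed tabulation are of two kinds. The first gives full randomness on few keys. Dahlgaard et al. [5] proved this for any set of $|\Sigma|/(1+\Omega(1))$ keys, with failure probability $O(|\Sigma|^{1-\lfloor d/2\rfloor})$. They also allowed the set to be selected by some bits of the hash values, which gives concentration for OPH. Tornado tabulation [2, 1] refines this approach. The FH guarantee of [6] is of this kind, and it therefore needs a sparse input vector.

The second kind bounds particular statistics on arbitrary inputs. Houen and Thorup bounded the moments of hash-based sums [11] and analyzed a sparse Johnson–Lindenstrauss transform [12]. These bounds lose factors depending on $c$, and they do not identify the distribution of the sketch.

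Guarantees for all small linear sketches are available from pseudorandom generators. Indyk [13] used Nisan's generator [17] for this purpose, and the generator of Gopalan, Kane and Meka [9] can also be used. Kacham et al. [15] gave a faster variant of Nisan's generator, which fools space $s$ by hashing blocks of $\Theta(s)$ bits. These generators need less randomness than our theorem does. However, they are designed around their proofs, and evaluation cost was the reason [6] set Nisan's generator aside. Our question is whether the function already in use has such a guarantee.

### 1.2 Our contribution

We show that it does. For constant $c$ and $d\ge1$, every fixed linear sketch of $s\ge\log_2|\Sigma|$ bits has its truly random distribution up to error $s^{O(1)}/|\Sigma|^d$ (Theorem 1). Every key in the universe may contribute to the sketch, through an arbitrary function of its hash value. For $c\ge2$ and sketches of polylogarithmic size, the error is optimal up to polylogarithmic factors (Proposition 1). In particular, one lookup more than simple tabulation suffices, although simple tabulation fails on a one-bit sketch.

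The result has three limitations.

- The sketch and the input must be fixed before the hash function is drawn.
- The exponent of $s$ is large. The theorem is asymptotic and gives no numerical guarantee for 8-bit characters.
- The sketch size must be at most a small power of $|\Sigma|$. The specialized results in [5, 6, 12] allow larger sketches, and we do not replace them in that range.

## 2 Preliminaries

Let $\Sigma$ be the set of bit strings of some fixed positive length, and put $q=|\Sigma|$. Keys come from $X=\Sigma^c$. Hash values come from $R=\{0,1\}^\ell$, where $\ell$ is arbitrary. We write $\oplus$ for XOR, $U:X\to R$ for a truly random function, and $d_{TV}$ for total variation distance.

### 2.1 Linear sketches

A *linear sketch of size $s$* consists of an abelian group $G$ with $|G|\le2^s$ and arbitrary maps $Y_x:R\to G$ for $x\in X$. Its value under a hash function $h$ is
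$$Y(h)=\sum_{x\in X}Y_x(h(x)).$$
The input is absorbed into the maps $Y_x$, and absent keys have $Y_x=0$. Examples include CountSketch, Count-Min, invertible Bloom filters, and random projections of finite precision. Several sketches that share a hash function form one sketch over the product group.

### 2.2 Feature hashing and similarity estimation

For FH with output dimension $d'$, a power of two, the value $h(x)$ encodes a sign and a bucket. A vector $v\in\mathbb R^X$ is mapped to $v'(h)\in\mathbb R^{d'}$ by adding each $v_x$, with its sign, to its bucket.

For OPH with $k$ bins, where $k$ divides $|R|$, we read $h(x)$ as an integer. The key $x$ has bin $h(x)\bmod k$ and value $\lfloor h(x)/k\rfloor$. The sketch of a set lists the least value in each bin. Densification [20] then fills the empty bins using independent randomness.

### 2.3 Mixed tabulation

A *simple tabulation* function assigns an independent uniform value to each *position character* $(i,a)\in\{1,\dots,c\}\times\Sigma$. It maps a key $x$ to the XOR of the values of $(1,x_1),\dots,(c,x_c)$. *Mixed tabulation* with $d$ derived characters is
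$$h(x)=h_0(x)\oplus T_1[g_1(x)]\oplus\dots\oplus T_d[g_d(x)].$$
Here $h_0:X\to R$ and $g_1,\dots,g_d:X\to\Sigma$ are simple tabulation functions, the $T_l:\Sigma\to R$ are truly random tables, and all of these are independent. We write $\mathbf g=(g_1,\dots,g_d)$. Storing $h_0$ and $\mathbf g$ together gives $c+d$ lookups per key.

## 3 Linear Sketches with Mixed Tabulation

Our main result is the following. All proofs are in Appendix A.

**Theorem 1.** *For every $d\ge1$ there is a constant $a_d$, and for every $c\ge1$ a constant $C_{c,d}$, with the following property. Let $h$ be mixed tabulation, let $s\ge\log_2q$ be an integer, and let $Y$ be a linear sketch of size $s$. Then every $f:G\to[-1,1]$ satisfies*
$$\mathrm E_{\mathbf g}\Big|\mathrm E[f(Y(h))\mid\mathbf g]-\mathrm Ef(Y(U))\Big|\le C_{c,d}\,\frac{s^{a_dc}}{q^d}.$$
*In particular, $d_{TV}(Y(h),Y(U))\le C_{c,d}\,s^{a_dc}q^{-d}$.*

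The dependence on $q$ cannot be improved, and some polynomial restriction on $s$ is necessary.

**Proposition 1.** *Let $c\ge2$ and $d\ge0$ be constants. Some one-bit sketch has $d_{TV}(Y(h),Y(U))\ge q^{-d}/2$. For large $q$, some sketch of size $O(q\log q)$ has $d_{TV}(Y(h),Y(U))\ge1/2$.*

The first example also shows the main obstacle. The usual route to total variation fools each character of $G$ with error below $2^{-s/2}$. Mixed tabulation can have error $q^{-d}$ on a single character, so this route is closed.

We use the distinction from [9] between characters of low and high variance, but treat each class collectively.

- The low-variance characters are absorbed into a bounded smooth function of at most $s$ real sums. We prove an invariance principle for such functions with error of order $q^{-d}$. It uses only moments of constant order.
- For the high-variance characters we find a single list of $s^{O(c)}$ key sets that serves all of them. Outside a rare event defined by this list, their total contribution is exponentially small in expectation.

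Several tools are borrowed. Lemmas 1 and 2 are variants of the moment estimates in [3, 5], and Lemma 5 adapts the treatment of low-variance products in [9]. We group the terms of a product as in [7]. Lemma 7 uses dissociated sets as in [4], and Lemma 8 uses the classical de la Vallée Poussin kernel [19]. Inequality (9) is a form of Halász's averaging argument [10].

## 4 Applications

In this section $c$ and $d\ge1$ are constants, and $C$ denotes a constant depending on them.

**Corollary 1 (feature hashing).** *Let $v\in\mathbb R^X$ be any unit vector, and let $0<\eta\le1/2$. Mixed tabulation $h$ can be coupled with $U$ so that $\|v'(h)-v'(U)\|_2\le\eta$, except with probability $C(d'\log(q/\eta))^Cq^{-d}$.*

There is no assumption on the support of $v$. The truly random bounds of [6], and the tight bounds of Freksen, Kamma and Larsen [8], therefore transfer with these two errors. So do bounds for other Lipschitz functions of the output.

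**Corollary 2 (one permutation hashing).** *Let $A_1,\dots,A_r\subseteq X$ be nonempty, with $\max_i|A_i|\le|R|\le q^{O(1)}$. The joint distributions of their $k$-bin OPH sketches under $h$ and under $U$ are within total variation distance $C(rk\log q)^Cq^{-d}$, with or without densification. Here $C$ also depends on the exponent in the bound on $|R|$.*

One concern in [6] was that a biased hash function changes the exponent of LSH. Consider $n\le q^{d-\gamma}$ sets as in Corollary 2, for a constant $\gamma>0$. Let each table be indexed by an OPH sketch of length $(\log q)^{O(1)}$, computed with its own hash function. By the corollary with $r=2$, every collision probability changes by $o(1/n)$ as $q\to\infty$. The expected number of sets retrieved per table thus changes by $o(1)$, and every collision probability of at least $1/n$ changes by a factor $1\pm o(1)$.

## 5 Conclusion

With any constant number $d\ge1$ of derived characters, mixed tabulation reproduces the distribution of every fixed, sufficiently small linear sketch. The error has the optimal dependence on the alphabet size. We leave open whether sketches of size $q^{1-o(1)}$ are fooled. We also leave open whether the result extends to adaptively chosen sketches or to all mergeable summaries.

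# Appendix

## A Omitted proofs

We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\|Z\|_p=(\mathrm E|Z|^p)^{1/p}$. The variables $t,t'$ are independent and uniform in $R$.

In Sections A.1–A.5 the positive integers $k,p,r,A$ are constants, eventually chosen in terms of $d$ alone. The symbol $\lesssim$ hides factors depending on them and on $c,d$. We write $\mathrm{poly}(B)$ for a quantity $\lesssim B^a$, where $a$ may depend on these constants but not on $c$.

To *shift* a family of functions $a_x$ on $R$ is to replace $a_x(z)$ by $a_x(z\oplus z_x)$ for fixed values $z_x$. This preserves the distribution of each $a_x(t)$. *Shifted simple tabulation* is the XOR of simple tabulation with an independent function. Examples are $U$ and mixed tabulation, also when conditioned on $\mathbf g$.

### A.1 Moments of simple tabulation

We view a key as a set of $c$ position characters, and write $x\oplus x'$ for the symmetric difference. Simple tabulation extends $\mathbb F_2$-linearly to all sets of position characters. A tuple of such sets is *covered* if no position character lies in exactly one entry. In a tuple that is not covered, some entry has a uniform hash value independent of those of the other entries.

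**Lemma 1.** *Give each nonempty set $e$ of at most $2c$ position characters a weight $w_e\ge0$. Then*
$$\sum_{(e_1,\dots,e_k)\text{ covered}}w_{e_1}\cdots w_{e_k}\lesssim\Big(\sum_ew_e^2\Big)^{k/2}.$$

*Proof.* Give each position character $i$ an independent variable $Z_i$, equal to $2$ with probability $1/3$ and to $-1$ otherwise. Its mean is $0$, and all its higher moments are at least $1$. The left side is therefore at most $\mathrm EZ^k$, where $Z=\sum_ew_e\prod_{i\in e}Z_i$. Hypercontractivity [18, Theorem 10.21] gives $\|Z\|_k\lesssim\|Z\|_2$ for every polynomial of bounded degree in these variables. Finally, $\|Z\|_2^2\le4^c\sum_ew_e^2$. ∎

**Lemma 2.** *Let $h$ be shifted simple tabulation.*

*(a) If $a_x:R\to[0,1]$ and $\mu=\sum_x\mathrm Ea_x(t)$, then*
$$\sum_{|J|=k}\mathrm E\prod_{x\in J}a_x(h(x))\lesssim\sum_{\max(1,\log_2k)\le j\le k}\mu^j,\qquad \mathrm E\Big(\sum_xa_x(h(x))\Big)^k\lesssim\mu+\mu^k.$$

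*(b) If $b_x:R\to\mathbb R^m$ has mean zero, $|b_x|\le1$, and $\mu=\sum_x\mathrm E|b_x(t)|^2$, then $\mathrm E|\sum_xb_x(h(x))|^{2k}\lesssim\mu+\mu^k$.*

*Proof.* (a) Choose a basis $J'\subseteq J$ of the $\mathbb F_2$-span of $J$. Its size $j$ is at least $\max(1,\log_2k)$, and its keys hash independently. Each $J'$ arises from $O(1)$ sets $J$. Dropping the factors outside $J'$ proves the first bound. The second follows by expanding the power and using $a_x\le1$.

(b) Expand the power as a sum over $2k$-tuples of keys. Tuples that are not covered have expectation zero. For each outcome of $h$, Lemma 1 bounds the sum over covered tuples by a constant times $(\sum_x|b_x(h(x))|^2)^k$. Now apply (a). ∎

Given numbers $\nu_x\ge0$, put $\nu(P)=\sum_{x\in P}\nu_x$. For a set $\mathcal P$ of ordered pairs of keys, let
$$w_\delta(\mathcal P)=\sum_{(x,x')\in\mathcal P,\ x\oplus x'=\delta}\sqrt{\nu_x\nu_{x'}}.$$
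Four keys with empty symmetric difference form a covered tuple. Lemma 1 thus gives
$$\sum_\delta w_\delta(\mathcal P)^2\lesssim\nu(P)^2\qquad\text{if }\mathcal P\subseteq P\times P.\tag{1}$$

**Lemma 3.** *Let $b_x:R\to\mathbb R^m$ satisfy $\mathrm E|b_x(t)|^2\le\nu_x$. Let $\mathcal P$ consist of pairs of distinct keys, let $z\in R$, and put*
$$Z=\sum_{(x,x')\in\mathcal P}\mathrm E_t\big[b_x(t\oplus h_0(x))\otimes b_{x'}(t\oplus z\oplus h_0(x'))\big].$$
*Then $\mathrm EZ=\sum_{\mathcal P}\mathrm Eb_x\otimes\mathrm Eb_{x'}$ and $\|Z-\mathrm EZ\|_p\lesssim(\sum_\delta w_\delta(\mathcal P)^2)^{1/2}$.*

*Proof.* The mean follows from pairwise independence. The term for $(x,x')$ depends only on $h_0(x\oplus x')$. Hence $Z-\mathrm EZ=\sum_\delta Z_\delta(h_0(\delta))$, where $Z_\delta$ has mean zero and, by Cauchy–Schwarz, $|Z_\delta|\le2w_\delta(\mathcal P)$. Expand an even moment of order at least $p$. Only covered tuples contribute, and Lemma 1 applies. ∎

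### A.2 Smooth functions of real sums

For $B\ge1$, a *$B$-system* is a family of mean-zero functions $\theta_x:R\to\mathbb R^m$ with
$$m\le B,\qquad|\theta_x(z)|\le B,\qquad\nu(X)\le B^2,\qquad\text{where }\nu_x=\mathrm E|\theta_x(t)|^2.$$
We call $\nu(P)$ the variance of $P$. Put $S_P(h)=\sum_{x\in P}\theta_x(h(x))$ and $w_\delta=w_\delta(X\times X)$. For a simple tabulation function $g:X\to\Sigma$, define
$$Q(g)=\sum_{\delta\ne\emptyset,\ g(\delta)=0}w_\delta^2.$$
Shifting the system preserves $Q$, and restricting it to a subset of keys does not increase $Q$. By (1) and the definition,
$$\mathrm EQ(g)\lesssim B^4/q,\qquad\sum_{x\ne x',\ g(x)=g(x')}\nu_x\nu_{x'}\le Q(g).\tag{2}$$

Let $X_y=g^{-1}(y)$ be a nonempty fiber, and let $x^*$ be its key of largest variance. The fiber contributes $\sum_{x\in X_y}\nu_x(\nu(X_y)-\nu_x)\ge(\nu(X_y)-\nu_{x^*})^2$ to the last sum. Hence
$$\nu(X_y\setminus\{x^*\})\le\sqrt{Q(g)}.\tag{3}$$

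Let $\mathcal F$ be the Banach space of smooth functions $F:\mathbb R^m\to\mathbb C$ with finite norm
$$\|F\|=\sup_{j\ge0}\ \sup_{|u_1|,\dots,|u_j|\le1}\|\partial_{u_1}\cdots\partial_{u_j}F\|_\infty.$$
As operators on $\mathcal F$, the derivative $\partial_u$ has norm at most $|u|$, and the translation $\tau_u=\exp(\partial_u)$ is an isometry. All these operators commute. Taylor's formula gives $\|\tau_u-\sum_{i<j}\partial_u^i/i!\|\le|u|^j/j!$. For a matrix $M$, the operator $\partial^2[M]=\sum_{i,j}M_{ij}\partial_i\partial_j$ has norm at most $m|M|$.

Put $\beta_x=\mathrm E\tau_{\theta_x(t)}$ and $\beta_P=\prod_{x\in P}\beta_x=\mathrm E\tau_{S_P(U)}$. Then $\|\beta_x-1\|\le\nu_x/2$. Given $g$ and $h_0$, put
$$S(y,t)=\sum_{x\in X_y}\theta_x(t\oplus h_0(x)),\qquad\kappa_y=\mathrm E_t\tau_{S(y,t)}.$$
Thus $\prod_y\kappa_y$ is the average of $\tau_{S_X(h_0\oplus T\circ g)}$ over a random table $T$. Every average of translations is a contraction.

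**Lemma 4.** *Fix $g$ and $\eta>0$ with $Q(g)\le\eta^4$. For every constant $A$,*
$$\Pr_{h_0}\Big[\Big\|\prod_y\kappa_y-\beta_X\Big\|>\eta^{1/4}\Big]\le\mathrm{poly}(B)\,\eta^A.$$

*Proof.* We may assume $\eta\le1/16$.

*One fiber.* Fix $y$ and $t$, and write $a_x=\theta_x(t\oplus h_0(x))$ for $x\in X_y$. Call $a_x$ large if $|a_x|>\eta$, and small otherwise. Write $S=S(y,t)=S'+S''$, where $S'$ sums the large terms and $S''$ the small ones. Let $W$ be the sum of $|a_x||a_{x'}|$ over ordered pairs of distinct keys with large terms. Put $Z=|S|^2+\sum_x|a_x|^2+W$, so that $|S|^2,|S'|^2\le Z$.

Let $\varphi(u)=\tau_u-1-\partial_u-\partial_u^2/2$. Its norm is at most $|u|^3/6$. Its first derivative at $u$ has norm at most $|u|^2/2$, and its second derivative has norm at most $2$. These facts give, respectively,
$$\sum_{\text{small}}\|\varphi(a_x)\|\le\frac{\eta Z}6,\qquad\|\varphi(S)-\varphi(S')\|\le\frac{|S''|Z}2,\qquad\Big\|\varphi(S')-\sum_{\text{large}}\varphi(a_x)\Big\|\le W.$$
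Consequently,
$$\Big\|\varphi(S)-\sum_x\varphi(a_x)\Big\|\le W+\sqrt\eta\,Z+|S''|Z\,\mathbf 1[|S''|>\sqrt\eta].$$

By telescoping, $\beta_{X_y}$ differs from $1+\sum_{x\in X_y}(\beta_x-1)$ by at most $\sum_{x\ne x'\in X_y}\nu_x\nu_{x'}$ in norm. Averaging over $t$ removes the linear terms, so
$$\kappa_y-\beta_{X_y}=\tfrac12\partial^2[M_y]+R_y,\qquad M_y=\sum_{x\ne x'\in X_y}\mathrm E_t[a_x\otimes a_{x'}],$$
where, by (2),
$$\sum_y\|R_y\|\le\eta^4+\sum_y\mathrm E_tW+\sqrt\eta\sum_y\mathrm E_tZ+\mathcal E,\qquad\mathcal E=\sum_y\mathrm E_t\big[|S''|Z\,\mathbf 1[|S''|>\sqrt\eta]\big].\tag{4}$$

*Moments.* Lemma 3 and (1) give $\|M_y\|_p\lesssim\nu(X_y)$. Lemma 3 also gives $\|\sum_{y\in I}M_y\|_p\lesssim\eta^2$ for every fixed $I\subseteq\Sigma$. Hence $\sigma_y:=\mathrm E_t|S|^2=\nu(X_y)+\operatorname{tr}M_y$ satisfies $\|\sigma_y\|_p\lesssim B\nu(X_y)$.

Next apply Lemma 3 to the scalar functions $|\theta_x|\mathbf 1[|\theta_x|>\eta]$, whose means are at most $\nu_x/\eta$. Together with (2), this gives $\|\sum_y\mathrm E_tW\|_p\lesssim\eta^2$. It follows that $\|\sum_y\mathrm E_tZ\|_p\le\mathrm{poly}(B)$.

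*The term $\mathcal E$.* The small part of $\theta_x$ has mean of norm at most $\min(\eta,\nu_x/\eta)$. By (3), $|\mathrm ES''|\le2\eta\le\sqrt\eta/2$. Also by (3), the small parts in one fiber have total variance at most $\min(2\eta^2,\nu(X_y))$. Center them and divide by $2\eta$. Lemma 2(b) then gives $\mathrm E|S''-\mathrm ES''|^{2k}\lesssim\eta^{2k-2}\nu(X_y)$, and so
$$\mathrm E\big[|S''|^2\,\mathbf 1[|S''|>\sqrt\eta]\big]\lesssim\eta^{k-1}\nu(X_y).$$
Since $W\le\eta^{-2}(\sum_x|a_x|^2)^2$, Lemma 2 also gives $\mathrm EZ^2\le\mathrm{poly}(B)\eta^{-4}\nu(X_y)$. Cauchy–Schwarz with $k=2A+7$ yields $\mathrm E\mathcal E\le\mathrm{poly}(B)\eta^{A+1}$.

*All fibers.* Number the fibers $1,\dots,q$, and let $\Pi_y=\prod_{y'<y}\kappa_{y'}\prod_{y'>y}\beta_{X_{y'}}$. Then
$$\prod_y\kappa_y-\beta_X=\sum_y(\kappa_y-\beta_{X_y})\Pi_y,\qquad\|\Pi_{y+1}-\Pi_y\|\le\sigma_y+\nu(X_{y+1}).$$
With $M_{\le y}=\sum_{y'\le y}M_{y'}$, summation by parts gives
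$$\Big\|\sum_y\partial^2[M_y]\Pi_y\Big\|\le m|M_{\le q}|+m\sum_{y<q}|M_{\le y}|\big(\sigma_y+\nu(X_{y+1})\big).$$
By Hölder's inequality, the right side has $p$-norm at most $\mathrm{poly}(B)\eta^2$. Combining this with (4), $\|\prod_y\kappa_y-\beta_X\|$ is at most $\mathcal E$ plus a variable of $p$-norm at most $\mathrm{poly}(B)\sqrt\eta$. Apply Markov's inequality to both, with $p=4A$. ∎

Lemma 4 has poor accuracy but a very small failure probability. The next two lemmas let us improve the accuracy. For a hash function $h$, put $D_x=\tau_{\theta_x(h(x))}-\beta_x$ and $D_J=\prod_{x\in J}D_x$. Then $\tau_{S_P(h)}=\sum_{J\subseteq P}D_J\beta_{P\setminus J}$.

**Lemma 5.** *Let $h$ be shifted simple tabulation, and let $\varepsilon>0$. Suppose $P_0\subseteq P$, $|P_0|\le r$ and $\nu(P\setminus P_0)\le\varepsilon^4$. With $k_0=r+2^A+2A$,*
$$\mathrm E\Big\|\sum_{J\subseteq P,\ |J|\ge k_0}D_J\beta_{P\setminus J}\Big\|\le\mathrm{poly}(B)\,\varepsilon^A.$$

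*Proof.* Take $U$ independent of $h$. Put $\alpha_x=\theta_x(h(x))-\theta_x(U(x))$ and $H_x=\tau_{\alpha_x}-1$. Write $\prod_{x\in P}(1+\lambda H_x)=\sum_je_j\lambda^j$. Then
$$\sum_{J\subseteq P,\ |J|=j}D_J\beta_{P\setminus J}=\mathrm E_U[\tau_{S_P(U)}e_j],$$
so it suffices to bound $\mathrm E\|\sum_{j\ge k_0}e_j\|$. The pair $(h,U)$ is shifted simple tabulation into $R^2$, so Lemma 2 applies to it.

Suppose $\lambda\in\mathbb C$ and $|\lambda||\alpha_x|\le1/2$ for all $x$ in a set $P'$. Expanding the logarithm of each factor gives
$$\Big\|\prod_{x\in P'}(1+\lambda H_x)\Big\|\le\exp\Big(|\lambda|\Big|\sum_{P'}\alpha_x\Big|+(|\lambda|+|\lambda|^2)\sum_{P'}|\alpha_x|^2\Big).\tag{5}$$
First take $P'=P$ and $1/|\lambda|=2(1+|\sum_P\alpha_x|+\sum_P|\alpha_x|^2)$. Cauchy's estimate gives $\|e_j\|\lesssim|\lambda|^{-j}$. By Lemma 2, $\mathrm E\|e_j\|^2\le\mathrm{poly}(B)$ for $j<k_0$. Since $\sum_je_j$ is a translation,
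$$\mathrm E\Big\|\sum_{j\ge k_0}e_j\Big\|^2\le\mathrm{poly}(B).\tag{6}$$
This proves the lemma for $\varepsilon>1/4$, so assume $\varepsilon\le1/4$.

Now let $P'=\{x\in P\setminus P_0:|\alpha_x|\le\varepsilon\}$. We claim that, except with probability $O(\varepsilon^{2A})$,
$$|P\setminus P'|\le r+2^A,\qquad\Big|\sum_{P'}\alpha_x\Big|\le\sqrt\varepsilon,\qquad\sum_{P'}|\alpha_x|^2\le\varepsilon.$$
The expected size of $P\setminus(P_0\cup P')$ is at most $2\varepsilon^2$, so the first statement follows from Lemma 2(a) with $k=2^A$. The variables $\alpha_x\mathbf 1[|\alpha_x|\le\varepsilon]$ have mean zero by symmetry. By Lemma 2, all constant moments of $|\sum_{P'}\alpha_x|/\varepsilon$ and $\sum_{P'}|\alpha_x|^2/\varepsilon^2$ are $O(1)$. Markov's inequality gives the other two statements.

On this event take $|\lambda|=\varepsilon^{-1/2}$. The right side of (5) is at most $e^3$, and each factor outside $P'$ has norm at most $3|\lambda|$. Cauchy's estimate gives $\|e_j\|\lesssim\varepsilon^{(j-r-2^A)/2}$, uniformly in $j$. The sum over $j\ge k_0$ is therefore $O(\varepsilon^A)$. Outside the event, use (6) and Cauchy–Schwarz. ∎

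**Lemma 6.** *For mixed tabulation and every constant $k\ge1$,*
$$\sum_{|J|=k}\mathrm E_{\mathbf g}\big\|\mathrm E[D_J\mid\mathbf g]\big\|\le\mathrm{poly}(B)\,q^{-d}.$$

*Proof.* We have $\|D_x\|\le\rho_x(h(x))$, where $\rho_x(z)=|\theta_x(z)|+\sqrt{\nu_x}$. Also, $\mathrm E[D_J\mid\mathbf g]=0$ unless $J$ is covered and every $g_l$ has a collision on $J$. Indeed, otherwise some key of $J$ has a uniform hash value independent of the others.

Given $\mathbf g$, the law of $h$ on $J$ depends only on the partitions of $J$ induced by the $g_l$. A fixed partition with a collision is induced by $g_l$ with probability at most $1/q$.

Let $\tilde h$ be mixed tabulation whose derived characters $\tilde g_l$ have $k$ bits. Any partition that $g_l$ can induce is induced by $\tilde g_l$ with probability at least $2^{-k^2}$. This is because $\tilde g_l$ is a uniform linear map on the span of $J$, which has dimension at most $k$, so every kernel is possible. Hence
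$$\mathrm E_{\mathbf g}\big\|\mathrm E[D_J\mid\mathbf g]\big\|\lesssim q^{-d}\,\mathrm E\prod_{x\in J}\rho_x(\tilde h(x)).$$
Sum over covered $J$, applying Lemma 1 to each outcome of $\tilde h$. The result is $\lesssim q^{-d}\,\mathrm E(\sum_x\rho_x(\tilde h(x))^2)^{k/2}$, and Lemma 2(a) finishes the proof. ∎

**Proposition 2.** *For mixed tabulation and every $B$-system,*
$$\mathrm E_{\mathbf g}\big\|\mathrm E[\tau_{S_X(h)}\mid\mathbf g]-\beta_X\big\|\le\mathrm{poly}(B)\,q^{-d}.$$

*Proof.* Let $r=32d$, and take $k_0$ from Lemma 5 with $A=8r$. We show that for every $\mathbf g$ and every $l$,
$$\big\|\mathrm E[\tau_{S_X(h)}\mid\mathbf g]-\beta_X\big\|\le\sum_{1\le|J|<k_0}\big\|\mathrm E[D_J\mid\mathbf g]\big\|+\mathrm{poly}(B)\,Q(g_l)^d.\tag{7}$$
This suffices by Lemma 6 and (2), since $\min_lQ(g_l)^d\le\prod_lQ(g_l)$ and the $g_l$ are independent.

Inequality (7) is trivial if $Q(g_l)>1$. Otherwise it is enough to prove it with $\eta^{4d}$ in place of $Q(g_l)^d$, for every $\eta\in(0,1]$ with $Q(g_l)\le\eta^4$.

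Group the fibers of $g_l$ into sets $P_1,\dots,P_L$. A fiber of variance above $\eta^{1/8}$ forms its own group. The others are packed greedily into groups of variance at most $2\eta^{1/8}$, all but one of which have variance above $\eta^{1/8}$. Then $L\le2B^2\eta^{-1/8}$. By (3), every group has variance at most $2\eta^{1/8}$ after removing one key.

Put $\Delta_i=\mathrm E_{T_l}\tau_{S_{P_i}(h)}-\beta_{P_i}$. Conditioning on the other tables shifts the system, so Lemma 4 gives $\mathrm E\|\Delta_i\|^r\le\mathrm{poly}(B)\eta^{r/4}$. Different groups use different entries of $T_l$. With $P_I=\bigcup_{i\in I}P_i$ and $\Delta_I=\prod_{i\in I}\Delta_i$, we therefore have
$$\mathrm E_{T_l}\tau_{S_X(h)}=\prod_i(\beta_{P_i}+\Delta_i)=\sum_I\Delta_I\beta_{X\setminus P_I}.$$

Collect the terms with $|I|\ge r$ according to the set $I_0$ of the $r$ smallest elements of $I$. Each collection sums to $\Delta_{I_0}$ times a contraction, because every $\beta_{P_i}+\Delta_i$ is a contraction. By Hölder's inequality, their total has expected norm at most $L^r\,\mathrm{poly}(B)\eta^{r/4}\le\mathrm{poly}(B)\eta^{4d}$.

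For $|I|<r$ we have $\Delta_I=\mathrm E_{T_l}\sum_JD_J\beta_{P_I\setminus J}$, where $J\subseteq P_I$ ranges over the sets meeting every $P_i$ with $i\in I$. By inclusion–exclusion, the part of this sum with $|J|\ge k_0$ is
$$\sum_{I'\subseteq I}(-1)^{|I\setminus I'|}\beta_{P_{I\setminus I'}}\sum_{J\subseteq P_{I'},\ |J|\ge k_0}D_J\beta_{P_{I'}\setminus J}.$$
Lemma 5 with $\varepsilon^4=2r\eta^{1/8}$ bounds its expected norm by $\mathrm{poly}(B)\eta^{r/4}$. Summing over the $O(L^r)$ sets $I$ again gives $\mathrm{poly}(B)\eta^{4d}$.

What remains is $\beta_X$ plus terms $\mathrm E[D_J\mid\mathbf g]\beta_{X\setminus J}$ for distinct sets $J$ with $1\le|J|<k_0$. This proves (7). ∎

### A.3 Characters of low variance

Fix a linear sketch of size $s$. For a character $\chi$ of $G$ and a key set $P$, define the *variance of $\chi$ on $P$* by
$$V_P(\chi)=\sum_{x\in P}\big(1-|\mathrm E\chi(Y_x(t))|^2\big)=\frac12\sum_{x\in P}\mathrm E|\chi(Y_x(t))-\chi(Y_x(t'))|^2.$$
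It is unchanged by shifting the sketch or inverting $\chi$. Minkowski's inequality gives $\sqrt{V_P(\chi\chi')}\le\sqrt{V_P(\chi)}+\sqrt{V_P(\chi')}$. Moreover,
$$\prod_{x\in P}|\mathrm E\chi(Y_x(t))|\le e^{-V_P(\chi)/2}.\tag{8}$$

**Lemma 7.** *For every $P$ and $K\ge1$ there is a $13s\sqrt K$-system, zero outside $P$, with the following property. For each $\chi$ with $V_P(\chi)\le K$ there are a vector $u_\chi$ with $|u_\chi|\le1/2$ and constants $c_{\chi,x}$ of modulus one such that*
$$\chi(Y_x(z))=c_{\chi,x}\,e^{i\langle u_\chi,\theta_x(z)\rangle}\qquad(x\in P,\ z\in R).$$

*Proof.* Among these characters, choose a maximal family $\chi_1,\dots,\chi_m$ with distinct subset products. Then $m\le s$. By maximality, each $\chi$ in question equals $\prod_j\chi_j^{\epsilon_j}$ for some $\epsilon\in\{-1,0,1\}^m$.

Multiply $\chi_j(Y_x(z))$ by a constant of modulus one so that its mean is nonnegative. Write the result as $e^{i\alpha_{j,x}(z)}$ with $|\alpha_{j,x}|\le\pi$. Since $\alpha^2\le5(1-\cos\alpha)$ on $[-\pi,\pi]$, we have $\sum_{x\in P}\mathrm E\alpha_{j,x}^2\le5K$.

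Set $\theta_x=2\sqrt s\,(\alpha_{j,x}-\mathrm E\alpha_{j,x})_{j\le m}$ and $u_\chi=\epsilon/(2\sqrt s)$. Then $|\theta_x|\le4\pi s$ and $\nu(X)\le20s^2K$. ∎

**Lemma 8.** *Let $K\ge1$ and $f:G\to[-1,1]$. There are a $13s^2\sqrt K$-system, a function $F\in\mathcal F$ with $\|F\|\le\sqrt2$, and a function $f_1$ on $G$ such that*
$$f(Y(h))=F(S_X(h))+f_1(Y(h))\qquad\text{for every }h:X\to R.$$
*Here $|f_1|\le3$, and $f_1$ is a combination of characters with $V_X(\chi)>K$, with coefficients of modulus at most $1$.*

*Proof.* Let $\mathcal C_j=\{\chi:V_X(\chi)\le j^2K\}$. Then $\mathcal C_1\mathcal C_j\subseteq\mathcal C_{j+1}$. There are at most $2^s$ characters, so $|\mathcal C_{j+1}|\le2|\mathcal C_j|$ for some $0\le j<s$. Write $f=\sum_\chi\hat f(\chi)\chi$, and define the bilinear form
$$\Lambda(a,b)=\frac1{|\mathcal C_j|}\sum_{\chi\in\mathcal C_{j+1}}\sum_{\chi'\in\mathcal C_j}\hat f(\chi\overline{\chi'})\,a_\chi b_{\chi'}.$$
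The full matrix $(\hat f(\chi\overline{\chi'}))$ represents multiplication by $f$ in the character basis, so its operator norm is at most $1$. Hence $|\Lambda(a,b)|\le\sqrt2\|a\|_\infty\|b\|_\infty$.

For $\gamma\in G$ put $f_0(\gamma)=\Lambda\big((\chi(\gamma))_\chi,(\overline{\chi'(\gamma)})_{\chi'}\big)$. Then $|f_0|\le\sqrt2$. The coefficient of a character $\psi$ in $f_0$ is $\hat f(\psi)$ times the fraction of $\chi'\in\mathcal C_j$ with $\psi\chi'\in\mathcal C_{j+1}$. This fraction is $1$ for $\psi\in\mathcal C_1$. So $f_1=f-f_0$ has the stated properties.

Apply Lemma 7 to $X$ and $s^2K$. For $\chi\in\mathcal C_{j+1}$ we get $\chi(Y(h))=F_\chi(S_X(h))$, where $F_\chi(S)=c_\chi e^{i\langle u_\chi,S\rangle}$ and $|c_\chi|=1$. Let $F=\Lambda\big((F_\chi)_\chi,(\overline{F_{\chi'}})_{\chi'}\big)$, so that $F(S_X(h))=f_0(Y(h))$. Each derivative in a unit direction produces two terms, and in each term one argument is multiplied entrywise by numbers of modulus at most $1/2$. Thus $\|F\|\le\sqrt2$. ∎

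### A.4 Characters of high variance

From now on, put
$$b=2(d+1)s,\qquad n=8b^3,\qquad K=12cns^3+(2ns)^c.$$
A *splitting tree* is a rooted tree of key sets in which each inner node $P$ has $2n$ children of the form $\{x\in P:x_i\in I_a\}$, for $1\le a\le2n$. Here $i$ is one position and $I_1,\dots,I_{2n}\subseteq\Sigma$ are disjoint. These choices may depend on $P$, and the children need not exhaust $P$.

**Lemma 9.** *There is a family $\mathcal B$ of at most $2(5cns)^c$ key sets with the following property. Every $\chi$ with $V_X(\chi)>K$ has a splitting tree with root $X$ and depth at most $c$, whose leaves $P$ lie in $\mathcal B$ and satisfy $2\le V_P(\chi)\le K$.*

*Proof.* A *subcube* is a key set obtained by fixing the characters in some positions. For a subcube $P$ and a free position $i$, we partition $\Sigma$ into *classes* by scanning it in rounds. The variance of $\chi$ on a class $I$ means its variance on $\{x\in P:x_i\in I\}$.

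Call $\chi$ *active* in a round if it has variance at least $2$ on fewer than $2n$ classes from earlier rounds. The round first forms a *run*. This is the longest, possibly empty, sequence of next elements of $\Sigma$ on which every active $\chi$ has variance at most $4s^2$. If elements remain, the next one forms a class of its own, called a *separator*. In that case some active $\chi$, the *witness* of the round, has variance above $4s^2$ on the run and the separator together.

There are at most $2ns$ separators. To see this, note that a witness has variance below $4$ on all but at most $2n-1$ earlier rounds. Suppose there were more than $2ns$ separators. Choosing rounds greedily from last to first gives $s+1$ witnesses, each with variance below $4$ on all earlier chosen rounds. Two different subfamilies of these witnesses have the same product. So one witness is a product of at most $s$ later witnesses or their inverses. Its variance on its own round is then at most $(2s)^2$, a contradiction.

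Define $\mathcal B(P)$ recursively. It contains $P$ and the key sets of the runs in every free position. It also contains $\mathcal B(P')$ for each subcube $P'$ given by a separator. There are at most $5ns$ classes per position, so $\mathcal B=\mathcal B(X)$ has the claimed size.

We show by induction that every $\chi$ with $V_P(\chi)\ge2$ has a suitable tree rooted at $P$, of depth at most the number of free positions. A single key has variance at most $1$, so the base case is vacuous. If $V_P(\chi)\le K$, let $P$ be a leaf.

Otherwise some free position has $2n$ classes on which $\chi$ has variance at least $2$. For if not, $\chi$ is always active, and the runs of each position carry variance at most $3ns\cdot4s^2$. At most $(2ns)^c$ keys lie in no run. This would give $V_P(\chi)\le K$.

Take these $2n$ classes as children. A run is a leaf, since $\chi$ was active in its round if we take the first $2n$ such classes. A separator is handled by induction. ∎

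Let $\Gamma=\Sigma\times R$, a group under XOR. For a function $\Theta$ on $\Gamma$, let $\Theta^\zeta$ be its translate by $\zeta$. All variables $\zeta,\zeta_a$ below are independent and uniform in $\Gamma$. For real functions on $\Gamma$, put
$$\langle\Theta,\Theta'\rangle=\sum_y\mathrm E_t[\Theta(y,t)\Theta'(y,t)],\qquad N(\Theta)=\sum_y\big(1-|\mathrm E_te^{i\Theta(y,t)}|^2\big),$$
and $\|\Theta\|^2=\langle\Theta,\Theta\rangle$. Call $\Theta$ *$\lambda$-spread* if $\|\Theta\|^4\le\lambda q$ and $\mathrm E_\zeta\langle\psi,\Theta^\zeta\rangle^2\le\lambda\|\psi\|^2$ for all real $\psi$.

**Lemma 10.** *Let $\Theta$ be $\lambda$-spread, with $N(\Theta)\ge1/2$ and $\lambda\le2^{-15}n^{-3}$. Then $\Theta'=\sum_{a=1}^{2n}(-1)^a\Theta^{\zeta_a}$ is always $(2n)^4\lambda$-spread, and $N(\Theta')\ge b$ with probability at least $1-e^{-b}$.*

*Proof.* The first claim follows from Minkowski's inequality. For the second, write $\tilde\Theta(y,t,t')=\Theta(y,t)-\Theta(y,t')$ and $\int=\sum_y\mathrm E_{t,t'}$. Then
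$$N(\Theta)=\int(1-\cos\tilde\Theta)=\frac12\int|e^{i\tilde\Theta}-1|^2.$$
So $\sqrt N$ is subadditive, even, and invariant under translation. Put $N_0=N(\Theta)$.

Add the terms of $\Theta'$ one at a time. Let $\Xi$ be the current sum, so that $N(\Xi)\le4n^2N_0$, and let $Z=\pm\Theta^\zeta$ be the next term. Then
$$D:=N(\Xi+Z)-N(\Xi)-N_0=\int\big[\sin\tilde\Xi\,\sin\tilde Z-(1-\cos\tilde\Xi)(1-\cos\tilde Z)\big].$$
Let $\rho=|e^{i\tilde\Xi}-1|$. It bounds both $|\sin\tilde\Xi|$ and $1-\cos\tilde\Xi$, and $\int\rho^2=2N(\Xi)$. Since $|\sin z-z|$ and $1-\cos z$ are at most $z^2/2$,
$$|D|\le\Big|\int\tilde Z\sin\tilde\Xi\Big|+\int\rho\tilde Z^2\le|\langle\psi_1,Z\rangle|+\langle\psi_2,Z^2\rangle.$$
Here $\psi_1=2\mathrm E_{t'}\sin\tilde\Xi$ and $\psi_2=4\mathrm E_{t'}\rho$, and both have squared norm at most $32N(\Xi)$.

The first term is controlled by the definition of spread. For the second, Cauchy–Schwarz gives
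$$\mathrm E_\zeta\langle\psi_2,Z^2\rangle^2\le\|\Theta\|^2\,\mathrm E_\zeta\langle\psi_2^2,Z^2\rangle=\|\Theta\|^4\|\psi_2\|^2/q\le\lambda\|\psi_2\|^2.$$
Thus $\mathrm E_\zeta D^2\le128\lambda N(\Xi)$.

Call the step *bad* if $|D|>N_0/2$. Given the past, this has probability at most $2^{12}\lambda n^2$. The probability of $b$ or more bad steps is therefore at most $(2^{13}\lambda n^3)^b\le e^{-b}$.

Suppose there are fewer. Since $2n=16b^3$, some $16b^2$ consecutive steps contain no bad one. After them, $\sqrt N\ge2b\sqrt{N_0}$. Each later bad step lowers $\sqrt N$ by at most $\sqrt{N_0}$, and the other steps raise it. Hence $N(\Theta')\ge b^2N_0\ge b$. ∎

**Proposition 3.** *Suppose $q^{1/4}\ge2^{15}n^3(2n)^{4c}$. Let $f_1$ be given by Lemma 8 for the above $K$, and put $B=13s\sqrt K$. Then*
$$\mathrm E_{\mathbf g}\big|\mathrm E[f_1(Y(h))\mid\mathbf g]\big|\le|\mathcal B|^{d+1}\,\mathrm{poly}(B)\,q^{-d}.$$

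*Proof.* For each $P\in\mathcal B$, take the $B$-system of Lemma 7 for $P$ and $K$, and let $Q_P$ be its function $Q$. Put $Q^*(g)=1/q+\sum_{P\in\mathcal B}Q_P(g)$. By (2), $\mathrm EQ^*(g)\lesssim|\mathcal B|B^4/q$.

Fix $l$, and condition on $g_{l'}$ and $T_{l'}$ for all $l'\ne l$. We absorb them by shifting the sketch and all the systems. This preserves the variances, the trees and $Q^*$. Write $g=g_l$ and $T=T_l$. The pair $\xi=(g,h_0)$ is a simple tabulation function into $\Gamma$.

*Good sets.* For $P\in\mathcal B$, define $S(y,t)$ and $\kappa_y$ as in Section A.2, using the system of $P$. Let
$$C_P(\zeta)=\sum_y\mathrm E_t[S(y,t)\otimes S^\zeta(y,t)].$$
Call $P$ *good* if
$$\Big\|\prod_y\kappa_y-\beta_P\Big\|\le\frac18,\qquad|C_P(0)|^2\le q^{1/2},\qquad\mathrm E_\zeta|C_P(\zeta)|^2\le q^{-1/2}.$$
Goodness is unchanged if the same element of $\Gamma$ is XORed into $\xi(x)$ for all $x\in P$, since this only translates $S$.

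Fix $g$. Lemma 4 with $\eta^4=Q^*(g)$ and $A=4d$ shows that the first condition fails with probability at most $\mathrm{poly}(B)Q^*(g)^d$. (This is trivial if $\eta^{1/4}>1/8$.)

For $\zeta=(y',z)$, the matrix $C_P(\zeta)$ is a sum over the pairs with $g(x\oplus x')=y'$. Pairs with $x=x'$ occur only for $y'=0$, and they contribute at most $w_\emptyset$ in norm. Lemma 3 therefore gives
$$\big\||C_P(\zeta)|^2\big\|_p\lesssim\sum_{\delta:\ g(\delta)=y'}w_\delta^2.$$
By (1), the $p$-norms of $|C_P(0)|^2$ and $\mathrm E_\zeta|C_P(\zeta)|^2$ are $O(B^4)$ and $O(B^4/q)$. Taking $p=2d$, the last two conditions fail with probability at most $\mathrm{poly}(B)q^{-d}$.

Let $\mathcal G_l$ be the event that all sets in $\mathcal B$ are good. We have shown that
$$\Pr[\neg\mathcal G_l\mid\mathbf g]\le|\mathcal B|\,\mathrm{poly}(B)\,Q^*(g_l)^d.$$

*An averaging inequality.* For a function $\Psi$ from $\Gamma$ to the unit circle, define
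$$\omega_0(\Psi)=\prod_y|\mathrm E_t\Psi(y,t)|^2,\qquad\omega_{j+1}(\Psi)=\mathrm E\,\omega_j\Big(\prod_{a=1}^{2n}(\Psi^{\zeta_a})^{(-1)^a}\Big).$$
Each $\omega_j$ takes values in $[0,1]$. It has the form $\omega_j(\Psi)=\mathrm E_\pi\pi(\Psi)$, where $\pi$ is a random multiplicative homomorphism into the unit circle. For $j=0$, take $\pi(\Psi)=\prod_y\Psi(y,t_y)\overline{\Psi(y,t'_y)}$ with independent uniform $t_y,t'_y$. The recursion preserves this form, and it gives $\omega_{j+1}(\Psi)=\mathrm E_\pi|\mathrm E_\zeta\pi(\Psi^\zeta)|^{2n}$.

By the inequality of arithmetic and geometric means, any fixed $\Psi_0,\dots,\Psi_{2n}$ satisfy
$$\mathrm E\,\omega_j\Big(\Psi_0\prod_{a=1}^{2n}\Psi_a^{\zeta_a}\Big)\le\mathrm E_\pi\prod_{a=1}^{2n}|\mathrm E_\zeta\pi(\Psi_a^\zeta)|\le\frac1{2n}\sum_{a=1}^{2n}\omega_{j+1}(\Psi_a).\tag{9}$$

*One character.* Fix $\chi$ with $V_X(\chi)>K$, and take its tree from Lemma 9. For a key set $P$, put
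$$\Psi_P(y,t)=\prod_{x\in P,\ g(x)=y}\chi\big(Y_x(t\oplus h_0(x))\big).$$
Then $\omega_0(\Psi_X)=|\mathrm E_T\chi(Y(h))|^2$. For a node $P$, let $\mathbf 1_P$ indicate that all leaves of its subtree are good. We prove, from the leaves upward, that every node $P$ at depth $j$ satisfies
$$\mathrm E_\xi[\mathbf 1_P\,\omega_j(\Psi_P)]\le(c+1)e^{-b}.\tag{10}$$

Let $P$ be a good leaf. The root is not a leaf, so $1\le j\le c$. Put $\Theta(y,t)=\langle u_\chi,S(y,t)\rangle$, using the system of $P$. Then $\Psi_P$ equals $e^{i\Theta}$ times a function of $y$ alone, and such a factor does not affect $\omega_j$.

Apply the first goodness condition to the function $e^{i\langle u_\chi,\cdot\rangle}$, which has norm $1$ in $\mathcal F$. With (8) this gives $\prod_y|\mathrm E_te^{i\Theta(y,t)}|\le e^{-1}+1/8<1/2$. Hence $N(\Theta)\ge3/4$.

We also have $|\langle\Theta,\Theta^\zeta\rangle|\le|C_P(\zeta)|$. So the second condition gives $\|\Theta\|^4\le q^{1/2}$. The operator $\psi\mapsto\mathrm E_\zeta[\langle\psi,\Theta^\zeta\rangle\Theta^\zeta]$ has squared Hilbert–Schmidt norm $\mathrm E_\zeta\langle\Theta,\Theta^\zeta\rangle^2$, which is at most $q^{-1/2}$ by the third condition. Thus $\Theta$ is $q^{-1/4}$-spread.

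By the assumption on $q$, we can apply Lemma 10 $j$ times in succession. Except with probability $je^{-b}$, the final function $\Theta'$ has $N(\Theta')\ge b$, and then $\omega_0(e^{i\Theta'})\le e^{-b}$. This proves (10) for leaves.

Now let $P$ be an inner node, with children $P_a=\{x\in P:x_i\in I_a\}$. For each $a$, XOR $\zeta_a$ into the table entries of $\xi$ for all position characters in $\{i\}\times I_a$. This preserves the law of $\xi$. It replaces $\Psi_{P_a}$ by $\Psi_{P_a}^{\zeta_a}$ and does not affect the other keys of $P$. Each leaf below $P$ lies inside a single child, so its goodness is unchanged. Averaging over the $\zeta_a$ and applying (9) gives
$$\mathrm E[\mathbf 1_P\,\omega_j(\Psi_P)]\le\frac1{2n}\sum_a\mathrm E[\mathbf 1_{P_a}\,\omega_{j+1}(\Psi_{P_a})].$$
This completes the proof of (10).

*All characters.* Remove the conditioning, and put
$$Z_l=\mathbf 1[\mathcal G_l]\sum_{\chi:\ V_X(\chi)>K}|\mathrm E_{T_l}\chi(Y(h))|.$$
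By (10) at the root and Cauchy–Schwarz, $\mathrm EZ_l\lesssim2^se^{-b/2}\le q^{-d}$, where we use $s\ge\log_2q$. The event $\mathcal G_l$ does not depend on $T_l$. So for every $l$,
$$\big|\mathrm E[f_1(Y(h))\mid\mathbf g]\big|\le3\Pr[\neg\mathcal G_l\mid\mathbf g]+\mathrm E[Z_l\mid\mathbf g].$$
For each $\mathbf g$, choose $l$ to minimize $Q^*(g_l)$. The right side is then at most
$$|\mathcal B|\,\mathrm{poly}(B)\prod_lQ^*(g_l)+\sum_l\mathrm E[Z_l\mid\mathbf g].$$
Taking expectations proves the proposition. ∎

### A.5 Proof of Theorem 1

We have $n\lesssim s^3$, and hence $K\lesssim s^{6c}$ and $|\mathcal B|\lesssim s^{4c}$. If the assumption on $q$ in Proposition 3 fails, then $q\lesssim s^{84c}$, and the theorem holds trivially for suitable constants.

Otherwise, decompose $f$ by Lemma 8. Evaluating the operators of Proposition 2 on $F$ at the origin gives
$$\mathrm E_{\mathbf g}\big|\mathrm E[F(S_X(h))\mid\mathbf g]-\mathrm EF(S_X(U))\big|\le\mathrm{poly}(13s^2\sqrt K)\,q^{-d}.$$
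Proposition 3 bounds the contribution of $f_1$ under $h$. Under $U$, (8) gives $|\mathrm Ef_1(Y(U))|\le2^se^{-K/2}\le q^{-d}$.

The exponents in $\mathrm{poly}$ depend only on $d$. The three errors therefore sum to at most $C_{c,d}\,s^{a_dc}q^{-d}$. Taking $f$ to be an indicator function gives the bound on total variation. ∎

### A.6 The lower bounds and the applications

*Proof of Proposition 1.* Take $R=\{0,1\}$. Let $Y$ be the XOR of the hash values of the four keys in $\{0,1\}^2\times\{0\}^{c-2}$. Under $U$ it is uniform. Under $h$, the contribution of $h_0$ cancels. Given $\mathbf g$, the bit $Y(h)$ is either uniform or identically zero. With probability $q^{-d}$, every $g_l$ gives the same value to the position characters $(1,0)$ and $(1,1)$, and then $Y(h)=0$. Hence $\Pr[Y(h)=0]\ge(1+q^{-d})/2$.

For the second claim, $h$ is described by $M=(c+d)q+cdq\log_2q$ bits. For large $q$ there are at least $M+1$ keys. The sketch listing $M+1$ hash values takes at most half of its possible values under $h$, while it is uniform under $U$. ∎

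*Proof of Corollary 1.* Round each $v_x$ to the nearest multiple of $\eta/|X|$. For every hash function, this moves the output by at most $\eta/2$. After scaling, the rounded output has $d'$ integer coordinates of magnitude at most $2|X|^2/\eta$. It is therefore determined by a linear sketch of size $O(d'\log(q/\eta))$. By Theorem 1, we can couple $h$ and $U$ so that these sketches agree except with the stated probability. ∎

*Proof of Corollary 2.* Put $L=\lceil\ln(rkq^d)\rceil$ and $M=12kL$. For each set $A_i$, select its keys whose value is below
$$z_i=\min\big(|R|/k,\ \lceil|R|L/|A_i|\rceil\big).$$
Record the number of selected keys. Also record the first $M$ power sums of their hash values, modulo the least prime above $\max(|R|,M)$. Together these records form a linear sketch of size $O(rk\log^2(rkq))$.

If at most $M$ keys of $A_i$ are selected, Newton's identities recover the multiset of their hash values. This determines the OPH sketch of $A_i$, provided that $z_i=|R|/k$ or every bin contains a selected key. Whether these conditions hold can be read from the record.

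Under $U$, the expected number of selected keys of $A_i$ is at most $k(L+1)\le M/6$. By a Chernoff bound, more than $M$ are selected with probability at most $2^{-M}\le e^{-L}$. If $z_i<|R|/k$, some bin has no selected key with probability at most $ke^{-L}$. Recovery thus succeeds for all $r$ sets with probability at least $1-2q^{-d}$.

Couple the records under $h$ and $U$ by Theorem 1. Whenever they agree and recovery succeeds, the OPH sketches agree. Using the same randomness for densification preserves this agreement. ∎
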